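# Tight Bounds on the Number of Nominal Problems for Robust Optimization with Two Multiplicative Cost Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that each of $m$ arc costs is a product of two uncertain factors, with integer budgets of uncertainty $\Gamma_u\le\Gamma_v\le m$. Kwon, Lee and Berglund find a robust shortest path by solving at most $m^2+3m+1$ nominal problems. We show that $(m-\Gamma_v)^2/3+O(m)$ nominal problems suffice, for paths and for every other 0–1 feasible set. When both budgets are at least two, this is optimal up to the $O(m)$ term among algorithms that access a general 0–1 feasible set only through a nominal solver, even with adaptive, randomized and arbitrary linear queries. If only the dual variables are chosen adaptively, the lower bound already holds for hidden networks with at most two origin–destination paths. We also show that, for any uncertain coefficients and after suitable arcs of known cost are added, no deterministic black-box algorithm uses fewer calls in the worst case than the best fixed list of dual values.

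**Keywords:** robust shortest path; budgeted uncertainty; oracle complexity; lower bound

## 1 Introduction

For a finite set of arcs $\mathcal A$ and a nonempty family $\Omega$ of subsets of $\mathcal A$, we study the problem

$$\min_{x\in\Omega}F(x),\qquad F(x)=\max_{u\in U,\,v\in V}\sum_{e\in x}(p_e+q_eu_e)(c_e+d_ev_e), \tag{1}$$

where

$$U=\Big\{u\in[0,1]^{\mathcal A}:\sum_e u_e\le\Gamma_u\Big\},\qquad V=\Big\{v\in[0,1]^{\mathcal A}:\sum_e v_e\le\Gamma_v\Big\}.$$

All coefficients are nonnegative, and the budgets are positive integers. An arc is *certain* if $q_e=d_e=0$. The remaining, *uncertain*, arcs form a set $E$ of size $m\ge1$. Without loss of generality $\Gamma_u\le\Gamma_v\le m$, and we put

$$M=m-\Gamma_v .$$

Kwon, Lee and Berglund [8] introduced (1) for routing hazardous materials. There $\Omega$ is the set of origin–destination paths, and the factors are the probability and the consequence of an accident. They enumerate at most $|\mathcal A|^2+3|\mathcal A|+1$ pairs of dual variables and solve one *nominal problem*, a linear minimization over $\Omega$, for each pair. Their method applies to any $\Omega$. We ask how far this count can be reduced.

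With one uncertain factor and budget $\Gamma$, the $m+1$ nominal problems of Bertsimas and Sim [4] were reduced to $m-\Gamma+2$ by Álvarez-Miranda et al. [1], and to $\lceil (m-\Gamma)/2\rceil+1$ by Lee and Kwon [9]. Poss [10] extended the enumeration to uncertainty sets with a fixed number of knapsack constraints. For a different model, min–max–min optimization, Tan and Gao [11] recently determined the optimal polynomial order of a fixed list of dual values; their lower bound does not cover adaptive algorithms. For (1), we know of no earlier improvement on the count in [8] and no earlier lower bound.

We prove that, when $\Gamma_u\ge2$, the worst-case number of nominal problems needed is

$$\frac{M^2}{3}+O(m).$$

The count of [8] can therefore be divided by three, and for fixed budgets of at least two it cannot asymptotically be reduced further. In particular, the factor of two saved in [9] cannot be saved once for each budget. The lower bounds need no complexity assumption. They count calls to a nominal solver, and do not restrict the running time of algorithms that inspect the network directly.

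Section 2 describes dual enumeration as the problem of piercing a family of convex sets in the plane. Section 3 gives the upper bound, for all positive integer budgets. Section 4 constructs a matching example and treats adaptive dual enumeration on networks. Section 5 shows that arbitrary linear objectives give no advantage over dual enumeration for general $\Omega$. Section 6 compares the bounds with earlier ones.

## 2 The Robust Problem and Its Dual Optima

Write $\Gamma=(\Gamma_u,\Gamma_v)$, $z^+=\max(z,0)$, and

$$w_e=p_ec_e,\qquad a_e=q_ec_e,\qquad b_e=p_ed_e,\qquad g_e=q_ed_e .$$

The objective in (1) is bilinear and $U,V$ are integral polytopes, so some worst case is binary. We call $s=(s_u,s_v)\in\{0,1\}^2$ a *state*. In state $s$, arc $e$ costs $w_e+f_e(s)$, where

$$f_e(s)=a_es_u+b_es_v+g_es_us_v .$$

For $\theta=(\theta_u,\theta_v)$, define

$$h_e(\theta)=\max_s\,\{f_e(s)-\theta\cdot s\}=\max\{0,\ a_e-\theta_u,\ b_e-\theta_v,\ a_e+b_e+g_e-\theta_u-\theta_v\}, \tag{2}$$

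$$L(x,\theta)=\Gamma\cdot\theta+\sum_{e\in x}\big(w_e+h_e(\theta)\big).$$

We use the following formula from [8, Lemmas 1–3 and Theorem 1], whose derivation does not involve the path constraints. For every finite set of arcs $x$ and all positive integer budgets,

$$F(x)=\min_{\theta\ge0}L(x,\theta). \tag{3}$$

Let

$$G(x,\theta)=L(x,\theta)-F(x),\qquad \Pi(x)=\{\theta\ge0:G(x,\theta)=0\}.$$

The set $\Pi(x)$ of dual optima is nonempty and convex. For $\theta\ge0$, a certain arc adds $w_e$ to both $L$ and $F$, so $G$ and $\Pi$ depend only on $x\cap E$.

Call a finite set $\Theta\subset\mathbb R^2_+$ *complete* if it meets $\Pi(x)$ for every $x\subseteq E$. Given a complete set, we minimize $L(\cdot,\theta)$ over $\Omega$ for each $\theta\in\Theta$ and keep the solution with the smallest value. By (3), this solves (1) with $|\Theta|$ nominal problems. We denote by $\kappa$ the smallest size of a complete set. It depends only on the budgets and on the coefficients of the uncertain arcs.

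A *black-box algorithm* knows $\mathcal A$, the coefficients and the budgets, and may compute without limit. It accesses $\Omega$ only through an oracle. Given $\lambda\in\mathbb R^{\mathcal A}$, the oracle returns a set $x\in\Omega$ minimizing $\lambda(x)=\sum_{e\in x}\lambda_e$, with ties broken arbitrarily. Queries may depend on earlier answers. A *dual-variable algorithm* is a black-box algorithm whose queries all have the form $\lambda_e=w_e+h_e(\theta)$ with $\theta\ge0$.

## 3 A Triangle Covering Approach

We will index dual optima by points of an integer grid and show that one dual pair can serve three grid points.

An *assignment* on $S\subseteq E$ gives each arc $e\in S$ a state $\sigma_e$. Its *load* is $\sum_e\sigma_e$ and its *gain* is $\sum_ef_e(\sigma_e)$. For $k\in\{0,\dots,|S|\}^2$, let $W_S(k)$ be the largest gain of an assignment with load $k$. This function is nondecreasing in each coordinate.

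An assignment is *$\theta$-optimal* if every $\sigma_e$ attains the maximum in (2). Let $D_S(\theta)$ be the set of loads of such assignments. Every assignment with load $k$ satisfies

$$\sum_{e\in S}f_e(\sigma_e)\le\theta\cdot k+\sum_{e\in S}h_e(\theta), \tag{4}$$

with equality exactly when it is $\theta$-optimal. We record three facts.

- **(F1)** If $k\in D_S(\theta)$, an assignment with load $k$ is $\theta$-optimal if and only if its gain is $W_S(k)$. This follows from (4).
- **(F2)** If $\theta\ge0$ and $\Gamma\in D_x(\theta)$, then $\theta\in\Pi(x)$. Indeed, a $\theta$-optimal assignment with load $\Gamma$ is a feasible scenario of cost $L(x,\theta)$.
- **(F3)** If both $(1,0)$ and $(0,1)$ attain the maximum in (2), then all four states do. This holds because $g_e\ge0$.

A *unit triangle* is a set $\{k,k+(1,0),k+(1,1)\}$ or $\{k,k+(0,1),k+(1,1)\}$ with $k\in\mathbb Z^2$. The next lemma is a two-good instance of the unimodularity principle for markets with indivisible goods [2, 5]. We include a direct proof.

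**Lemma 1.** *Let $\tau\subseteq\{0,\dots,|S|\}^2$ be a unit triangle, and let $\theta^\tau$ be the gradient of the affine function that agrees with $W_S$ on $\tau$. Then $\theta^\tau\ge0$ and $\tau\subseteq D_S(\theta^\tau)$.*

*Proof.* Nonnegativity follows from the monotonicity of $W_S$.

Let $\bar k$ be the barycenter of $\tau$. It is interior to $[0,|S|]^2$, and $h_e(\theta)\ge(-\theta_u)^++(-\theta_v)^+$. Hence the convex function $\bar k\cdot\theta+\sum_{e\in S}h_e(\theta)$ is coercive and has a minimizer $\theta\in\mathbb R^2$. Let $P_e$ be the convex hull of the states attaining $h_e(\theta)$. The subgradient condition says that $\bar k$ lies in the Minkowski sum $P=\sum_eP_e$.

By (F3), every edge vector of every $P_e$ is, up to sign, $(1,0)$, $(0,1)$ or $(1,1)$. So $P$ is a lattice polytope with edges in these directions. None of $\bar k_u$, $\bar k_v$, $\bar k_u-\bar k_v$ is an integer, so $P$ is two-dimensional. It is therefore defined by integer bounds on $k_u$, $k_v$ and $k_u-k_v$. Any such bound satisfied by $\bar k$ is satisfied by all of $\tau$. Thus $\tau\subseteq P$.

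Fix $k\in\tau$, and take an extreme point $(s_e)$ of the polytope $\{(s_e)\in\prod_eP_e:\sum_es_e=k\}$. The direction spaces of the smallest faces containing the $s_e$ are linearly independent. Hence at most two of the $s_e$ fail to be vertices.

- If exactly one fails, it is integral, because $k$ and the others are. But every integral point of $P_e\subseteq[0,1]^2$ is a vertex.
- If two fail, they lie inside nonparallel edges with edge vectors $r,r'$. Then $\mu r+\mu'r'\in\mathbb Z^2$ for some $0<\mu,\mu'<1$. This is impossible, since $r,r'$ form a basis of $\mathbb Z^2$.

So all the $s_e$ are vertices, and $k\in D_S(\theta)$. By (4), $W_S(k)=\theta\cdot k+\sum_eh_e(\theta)$ on $\tau$, which gives $\theta=\theta^\tau$. □

Next we pass from an unknown solution $x$ to the known set $E$. Let

$$K=\Gamma+\{0,\dots,M\}^2\subseteq\{0,\dots,m\}^2 .$$

**Lemma 2.** *For each $x\subseteq E$ with $|x|\ge\Gamma_v$, there is $k\in K$ such that every $\theta\ge0$ with $k\in D_E(\theta)$ belongs to $\Pi(x)$.*

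*Proof.* Lemma 1 with $S=x$ gives a pair $\theta^*$ and a $\theta^*$-optimal assignment on $x$ with load $\Gamma$. Extend it to a $\theta^*$-optimal assignment $\sigma$ on $E$. Since $|E\setminus x|\le M$, the load $k$ of $\sigma$ lies in $K$. By (F1), its gain is $W_E(k)$.

If $k\in D_E(\theta)$, then (F1) shows that $\sigma$ is also $\theta$-optimal. Its restriction to $x$ has load $\Gamma$, and (F2) applies. □

**Lemma 3.** *All values of $W_E$ can be computed with $O(m^2\log m)$ additions, subtractions and comparisons.*

*Proof.* Let $\sigma$ have maximum gain for a load $k$ with $k_u<m$. We claim that maximum gain for $k+(1,0)$ is reached by one of two changes:

1. switching $u$ on at one arc;
2. changing one arc from $(0,0)$ to $(1,1)$ and switching $v$ off at another.

By Lemma 1, some $D_E(\theta)$ contains both loads. Then $\sigma$ is $\theta$-optimal, as is some $\sigma'$ with load $k+(1,0)$. Suppose that no change of the first kind preserves $\theta$-optimality. Then no difference $\sigma'_e-\sigma_e$ equals $(1,0)$, and by (F3) none equals $(1,-1)$.

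The differences sum to $(1,0)$. So one of them has positive first coordinate, and must be $(1,1)$. Also, one of them has first coordinate larger than its second, and must be $(0,-1)$. Applying these two differences is a change of the second kind that preserves $\theta$-optimality. The claim follows.

For each $j$, start at load $(0,j)$ by switching $v$ on at the $j$ arcs with largest $b_e$. Then apply the best available change $m$ times. With one heap for each of the three single-arc operations, each step takes $O(\log m)$ time. The two arcs in a change of the second kind are automatically distinct, since their $v$-coordinates differ. □

The candidate set is constructed as follows.

**Step 0.** Compute $W_E$.

**Step 1.** Cover $K$ by unit triangles inside $\{0,\dots,m\}^2$, as in the proof below. Put the gradient $\theta^\tau$ of $W_E$ on each triangle into $\Theta$.

**Step 2.** Number the uncertain arcs so that the values $t_e=a_e+g_e$ satisfy $t_1\ge\dots\ge t_m$. Add $(0,0)$ to $\Theta$, together with $(t_l,0)$ for $l=\Gamma_u+1,\Gamma_u+3,\dots$ with $l\le m$.

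Step 2 is the rule of Lee and Kwon [9], applied on the axis $\theta_v=0$.

**Theorem 1.** *For all integer budgets $1\le\Gamma_u\le\Gamma_v\le m$, Steps 0–2 produce a complete set in $O(m^2\log m)$ operations, and*

$$\kappa\le|\Theta|\le\Big\lfloor\frac{(M+2)^2}{3}\Big\rfloor+\Big\lceil\frac{m-\Gamma_u}{2}\Big\rceil+1. \tag{5}$$

*Proof.* For each residue $r$, the triangles $\{k,k+(1,0),k+(1,1)\}$ with $k_u+k_v\equiv r\pmod 3$ partition $\mathbb Z^2$. Such a triangle meets $K$ only if $k\in\Gamma+\{-1,\dots,M\}^2$. For the best $r$, at most $\lfloor(M+2)^2/3\rfloor$ triangles meet $K$. If one of them leaves $\{0,\dots,m\}^2$, its part inside is a point or a horizontal edge, and we replace it by an inside triangle containing that part. Step 2 contributes the other terms of (5). Lemma 3 gives the running time.

It remains to prove completeness. If $|x|\ge\Gamma_v$, Lemmas 1 and 2 show that Step 1 supplies a point of $\Pi(x)$.

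Suppose $|x|<\Gamma_v$, so that $v$ can equal one throughout $x$. If $|x|<\Gamma_u$, then $(0,0)\in\Pi(x)$. Otherwise, let $l\ge\Gamma_u$ be the number of the $\Gamma_u$-th arc of $x$, and put $t_{m+1}=0$. We have $h_e(\theta_u,0)=b_e+(t_e-\theta_u)^+$. For $\theta_u\in\{t_l,t_{l+1}\}$, the value $L(x,(\theta_u,0))$ is therefore the cost of the scenario with $v=1$ on $x$ and $u=1$ on its first $\Gamma_u$ arcs. Both pairs lie in $\Pi(x)$, and Step 2 includes one of them. □

## 4 A Worst-Case Example

In this section, assume $\Gamma_u\ge2$ and $M\ge8$. Put

$$n=\lfloor(M-2)/3\rfloor,\qquad N=3n(n-1)\ge\frac{(M-4)(M-7)}3 .$$

The function $h_e$ bends along two vertical rays, two horizontal rays and a diagonal segment. We place these so that, on most of a parallelogram, they follow the lines of a kagome (trihexagonal) tiling. A third of the cells of this tiling are translates of one triangle, and no two of these translates touch.

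We use the shifted coordinates $(\xi,\eta)=\theta-(2n,2n)$. For $-n\le\alpha<\beta\le 2n$, an arc of *type* $(\alpha,\beta)$ has

$$q=1,\qquad c=2n+\alpha,\qquad d=\beta-\alpha,\qquad p=\frac{2n+\alpha}{\beta-\alpha}.$$

Then $a=b=2n+\alpha$ and $g=\beta-\alpha$, so

$$h=\max\{0,\ \alpha-\xi,\ \alpha-\eta,\ \alpha+\beta-\xi-\eta\}. \tag{6}$$

For $t=1,\dots,n$, we take the three *main arcs* of Table 1.

**Table 1:** The main arcs.

| Arc | $\alpha$ | $\beta$ |
|---|---|---|
| $A_t$ | $-t$ | $2t-\frac12$ |
| $B_t$ | $n-2t+\frac12$ | $n+t$ |
| $C_t$ | $t-1$ | $t$ |

Three kinds of padding arcs absorb the rest of the budgets:

- A *$u$-arc* has $(p,q,c,d)=(0,1,4n,0)$, so $h=(4n-\theta_u)^+$.
- A *$v$-arc* has $(p,q,c,d)=(1,0,0,4n)$, so $h=(4n-\theta_v)^+$.
- A *$uv$-arc* has $(p,q,c,d)=(0,1,0,8n)$, so $h=(8n-\theta_u-\theta_v)^+$.

These formulas hold for $\theta\ge0$. Throughout $[0,4n]^2$, the respective states $(1,0)$, $(0,1)$ and $(1,1)$ are optimal.

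Let $S_0$ consist of $\Gamma_u-2$ $uv$-arcs and $\Gamma_v-\Gamma_u$ $v$-arcs. In these states, its load is $\Gamma-(2,2)$. The set $E$ consists of the main arcs, $S_0$, two *spare* $u$-arcs and two *spare* $v$-arcs. This makes $3n+\Gamma_v+2\le m$ arcs, and we add unused $u$-arcs to reach exactly $m$.

Define

$$\Lambda=\{(i,j)\in\mathbb Z^2:\ 0\le2i+j<3n,\ \ 0\le i+2j<3n,\ \ |i-j|\ge2\},$$

$$T_{ij}=\{\theta:\ \xi\ge i,\ \ \eta\ge j,\ \ \xi+\eta\le i+j+\tfrac12\}.$$

**Lemma 4.** *For each $(i,j)\in\Lambda$, there is $x^{ij}\subseteq E$ with $\Pi(x^{ij})=T_{ij}$.*

*Proof.* First let $j\ge i+2$, and write $s=i+j+\frac12$. The inequalities defining $\Lambda$ give

$$-n<i<n,\qquad 0<j<2n,\qquad 0<i+j<2n .$$

Hence all arcs named below exist, and $T_{ij}$ lies in the interior of $[0,4n]^2$. On $T_{ij}$ we have $i\le\xi\le i+\frac12$ and $\eta\ge j$. In particular $\eta>\xi$, so the term $\alpha-\eta$ can be dropped from (6). We choose one main arc for each side of the triangle.

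*Vertical side.* Take $C_{i+1}$ if $i\ge0$, and $A_{-i}$ otherwise. Then $\alpha=i$, and $\beta$ is $i+1$ or $-2i-\frac12$, respectively. Both values are less than $j$. So $\eta>\beta$ and

$$h=(i-\xi)^+ .$$

*Horizontal side.* Take $C_j$ if $j\le n$, and $B_{j-n}$ otherwise. Then $\beta=j$, and $\alpha$ is $j-1$ or $3n-2j+\frac12$. Both values exceed $i+\frac12$. So $\xi<\alpha$ and

$$h=\alpha-\xi+(j-\eta)^+ .$$

*Diagonal side.* Take $A_{i+j+1}$ if $i+j<n$, and $B_{2n-i-j}$ otherwise. Then $\alpha+\beta=s$, and $\alpha$ is $-i-j-1$ or $2(i+j)-3n+\frac12$. Both values are less than $i$. So $\xi>\alpha$ and

$$h=(s-\xi-\eta)^+ .$$

The inequalities used to simplify (6) are strict, so these formulas hold in a neighborhood of $T_{ij}$. The three functions bend along different sides, so the arcs are distinct.

Let $x^{ij}$ consist of these three arcs, $S_0$, and one spare $v$-arc. Its padding arcs have load $\Gamma-(2,1)$. Near $T_{ij}$, therefore,

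$$\begin{aligned}
L(x^{ij},\theta)&=\text{const}+2\xi+\eta+(i-\xi)^+-\xi+(j-\eta)^++(s-\xi-\eta)^+\\
&=\text{const}'+(i-\xi)^++(j-\eta)^++(\xi+\eta-s)^+ .
\end{aligned} \tag{7}$$

The last three terms vanish simultaneously exactly on $T_{ij}$. Since $L$ is convex in $\theta$, its set of global minimizers is $T_{ij}$.

For $i\ge j+2$, note that (6) is symmetric in $\xi$ and $\eta$. Use the main arcs chosen for $(j,i)$, together with $S_0$ and one spare $u$-arc. The same calculation applies with the coordinates exchanged. □

**Theorem 2.** *If $\Gamma_u\ge2$ and $M\ge8$, the coefficients above satisfy $\kappa\ge N\ge(M-4)(M-7)/3$.*

*Proof.* The triangles $T_{ij}$ are pairwise disjoint, so $\kappa\ge|\Lambda|$.

The map $(i,j)\mapsto(2i+j,\,i+2j)$ is a bijection from $\mathbb Z^2$ onto the integer pairs whose sum is divisible by three. It preserves the difference of the coordinates. There are $3n^2$ such pairs in $\{0,\dots,3n-1\}^2$. Of these, $n$ have difference zero and $2n$ have difference $\pm1$. Hence $|\Lambda|=3n^2-3n=N$. □

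### 4.1 Adaptive Enumeration on Networks

An algorithm may skip dual pairs on the basis of earlier answers, as in [8, Section 3.2]. We show that this does not improve the leading term in the worst case. We first quantify the separation of the triangles.

**Lemma 5.** *For distinct $(i,j),(i',j')\in\Lambda$ and all $\theta\ge0$,*

$$G(x^{ij},\theta)+G(x^{i'j'},\theta)\ge\tfrac12 .$$

*Proof.* The left side is positive because the triangles are disjoint. All $a_e,b_e,g_e$ lie in $\frac12\mathbb Z$. By (2) and (F3), the left side is piecewise linear and bends only on finitely many lines, on each of which $\theta_u$, $\theta_v$ or $\theta_u+\theta_v$ is a constant in $\frac12\mathbb Z$.

Its minimum over the quadrant is attained at an intersection of such lines or the axes, hence at a point of $(\frac12\mathbb Z)^2$. The nominal costs cancel in $G$, so the minimum value lies in $\frac12\mathbb Z$. □

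Given a family $\Omega_0$, we say that a query $\lambda$ *exposes* a set $y$ if $\lambda(y)<\min_{x\in\Omega_0}\lambda(x)$. The following is the usual argument for searching an unordered list.

**Lemma 6.** *Let $y^1,\dots,y^R$ be distinct sets with $F(y^i)<\min_{x\in\Omega_0}F(x)$. Suppose each permitted query exposes at most one of them. If a randomized algorithm makes at most $Q$ calls and solves every instance $\Omega_0\cup\{y^i\}$ with probability at least $\rho$, then $Q\ge\rho R-1$.*

*Proof.* Fix an oracle for $\Omega_0$. On $\Omega_0\cup\{y^i\}$, let the oracle return $y^i$ when it is exposed, and give the answer for $\Omega_0$ otherwise.

Fix the random choices, and run the algorithm on $\Omega_0$. With the same choices, it can succeed on $\Omega_0\cup\{y^i\}$ only if this run exposes or outputs $y^i$. This happens for at most $Q+1$ indices. Taking expectations gives $\rho R\le Q+1$. □

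**Theorem 3.** *Let $\Gamma_u\ge2$ and $M\ge8$. One can add $O(\log m)$ certain arcs to the example so that the following holds. Suppose a randomized dual-variable algorithm makes at most $Q$ calls, and finds a robust shortest path with probability at least $\rho$ in every acyclic network on these arcs with one or two origin–destination paths. Then $Q\ge\rho N-1$.*

*Proof.* Let $x^0$ consist of $S_0$ and all four spare arcs. By (F2), $G(x^0,\theta)=0$ on $[0,4n]^2$.

Put $\zeta=F(E)+1$, which is $O(m^3)$. Add one certain arc to $x^0$ to obtain a set $y^0$ with $F(y^0)=\zeta$. Introduce $O(\log m)$ further certain arcs of costs $\frac14,\frac12,1,2,\dots$. Adding a suitable subset of them to $x^{ij}$ gives a set $y^{ij}$ with

$$\zeta-\tfrac14\le F(y^{ij})<\zeta .$$

Each family $\{y^0,y^{ij}\}$ is the path set of an acyclic network. Place the common arcs in series from the origin, followed by two parallel branches to the destination. Attach all unused arcs as dead ends. Likewise, $\Omega_0=\{y^0\}$ is a path set.

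Consider a query $\theta$, and obtain $\bar\theta$ by truncating each coordinate at $4n$. Every arc outside $S_0$ has $a_e+g_e\le4n$ and $b_e+g_e\le4n$, so it satisfies $h_e(\theta)=h_e(\bar\theta)$. The arcs of $S_0$ and the term $\Gamma\cdot\theta$ cancel when the two paths are compared. Thus

$$L(y^{ij},\theta)-L(y^0,\theta)=L(y^{ij},\bar\theta)-L(y^0,\bar\theta)\ge G(x^{ij},\bar\theta)-\tfrac14 .$$

By Lemma 5, this is negative for at most one $(i,j)$. Lemma 6 completes the proof. □

## 5 Optimality among Black-Box Algorithms

We now allow arbitrary linear queries and arbitrary families $\Omega$. Until Theorem 5, the uncertain coefficients and the positive integer budgets are also arbitrary.

The key observation is that solutions with no common dual optimum can exchange arcs so as to increase their total robust cost. The proof is a balancing argument of the kind used for totally unimodular systems [3].

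**Lemma 7.** *For any $x^1,\dots,x^r\subseteq E$, there are $z^1,\dots,z^r\subseteq E$, together containing each arc the same number of times, such that*

$$\sum_{i=1}^rF(z^i)=\min_{\theta\ge0}\sum_{i=1}^rL(x^i,\theta). \tag{8}$$

*Proof.* For any such sets, $\sum_iL(z^i,\theta)=\sum_iL(x^i,\theta)$. So (3) gives "$\le$" in (8).

Let $S$ be the multiset union of the $x^i$, with copies treated as separate arcs. Apply (3) to $S$ with budgets $r\Gamma$. It shows that the right side of (8) is the largest cost of an assignment on $S$ with load at most $r\Gamma$.

Consider all assignments attaining this cost, and all partitions of $S$ into $r$ possibly empty classes with no two copies of an arc in the same class. The $x^i$ give one such partition. Choose an assignment and a partition that minimize $\sum_i\|k^i\|_2^2$, where $k^i$ is the load of class $i$. We claim that any two loads differ by at most one in each coordinate.

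Suppose classes 1 and 2 violate the claim. Whenever their copies of an arc have states $(1,0)$ and $(0,1)$, replace these by $(1,1)$ and $(0,0)$. This preserves the total load and does not decrease the cost.

For each arc $e$, let $\Delta_e$ be its state in class 1 minus its state in class 2, counting an absent copy as $(0,0)$. Then

$$\Delta_e\in\{(0,0),\ \pm(1,0),\ \pm(0,1),\ \pm(1,1)\}.$$

Moving each copy of $e$ in these two classes to the other class, with its state, reverses the sign of $\Delta_e$. Choose signs so that vectors of the same direction cancel in pairs. At most one vector of each direction remains, and we orient the remaining ones as $(1,1)$, $(-1,0)$ and $(0,-1)$.

The two new loads have the same sum as before, and differ by at most one in each coordinate. This strictly decreases $\sum_i\|k^i\|_2^2$, a contradiction.

The claim and $\sum_ik^i\le r\Gamma$ imply $k^i\le\Gamma$ for every $i$. Take the classes as the $z^i$. Each carries a feasible scenario, which gives "$\ge$" in (8). □

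We next hide good solutions behind a family of worse ones. The convexity argument is akin to the hiding sets of Kaibel and Weltge [6], and the labels in the proof form a superimposed code [7].

**Lemma 8.** *Let $x^1,\dots,x^R\subseteq E$ be distinct, with $R\ge2$. Suppose $\delta>0$ satisfies*

$$\min_{\theta\ge0}\sum_{i\in I}G(x^i,\theta)\ge\delta\qquad\text{whenever } |I|\in\{2,3\}\text{ and }\bigcap_{i\in I}\Pi(x^i)=\emptyset . \tag{9}$$

*After adding $O(\log R\cdot\log(2+F(E)/\delta))$ certain arcs to $E$, there are a nonempty family $\Omega_0$ and sets $y^i$ with $y^i\cap E=x^i$ such that:*

1. *$F(y^i)<\min_{x\in\Omega_0}F(x)$ for every $i$;*
2. *for every linear query, the sets $\Pi(x^i)$ for which $y^i$ is exposed have a common point.*

*Proof.* *Labels.* Let $\ell=\lceil8\log_2R\rceil$. Give each index a binary word of length $\ell$ so that, whenever $i\notin\{i',i''\}$, word $i$ differs from both word $i'$ and word $i''$ at some common position. Such words exist, since random words fail with probability at most $R^3(3/4)^\ell<1$.

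*Certain arcs.* Let $\varepsilon=\delta/6$, and let $J$ be the least integer with $2^J>2F(E)/\varepsilon+4$. For each denomination $\varepsilon2^j$ with $0\le j<J$, introduce $2\ell+1$ certain arcs of that cost. One is an *adjusting arc*. The others are *label arcs*, indexed by a position and a bit.

Form $y^i$ from $x^i$ by adding:

- in every denomination, the $\ell$ label arcs specified by word $i$;
- adjusting arcs of total cost $\varepsilon\lfloor(F(E)-F(x^i))/\varepsilon\rfloor$.

This is possible because $0\le F(x)\le F(E)$ for all $x\subseteq E$. With $\zeta=F(E)+\ell\varepsilon(2^J-1)$, we have

$$\zeta-\varepsilon<F(y^i)\le\zeta .$$

Let $\Omega_0$ consist of all arc sets $x$ with $F(x)>\zeta$. It contains the set of all arcs, and property 1 holds.

*Exchanging arcs.* Suppose that $r\in\{2,3\}$ of the sets $\Pi(x^i)$ have no common point, and number them $1,\dots,r$. We will rearrange $y^1,\dots,y^r$ into $r$ members of $\Omega_0$.

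Take $z^1,\dots,z^r$ from Lemma 7, and let $\hat y^i=(y^i\setminus x^i)\cup z^i$. By (8) and (9),

$$\sum_iF(\hat y^i)\ge\sum_iF(y^i)+6\varepsilon>r(\zeta+\varepsilon).$$

Let $\nu_i$ be the integer with $\zeta<F(\hat y^i)+\varepsilon\nu_i\le\zeta+\varepsilon$. Then $\sum_i\nu_i<0$. Also $|\nu_i|\le F(E)/\varepsilon+2$, because $|F(\hat y^i)-F(y^i)|\le F(E)$. Increase $\nu_r$ until the sum is zero.

With indices taken cyclically, choose integers $\mu_i$ such that $\mu_{i-1}-\mu_i=\nu_i$ and $\min_i\mu_i=0$. Then

$$0\le\mu_i\le|\nu_1|+\dots+|\nu_{r-1}|<2^J .$$

In every denomination, $\hat y^i$ has a label arc contained in none of the other $r-1$ sets. Using these arcs and the binary expansion of $\mu_i$, move a total cost of $\varepsilon\mu_i$ from set $i$ to set $i+1$, simultaneously for all $i$. The resulting sets $\tilde y^i$ satisfy

$$F(\tilde y^i)=F(\hat y^i)+\varepsilon\nu_i>\zeta ,$$

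so they lie in $\Omega_0$.

*Conclusion.* Every arc occurs equally often among the $y^i$ and among the $\tilde y^i$. For any query $\lambda$, therefore,

$$\sum_{i=1}^r\lambda(y^i)=\sum_{i=1}^r\lambda(\tilde y^i)\ge r\min_{x\in\Omega_0}\lambda(x).$$

So $\lambda$ does not expose all of $y^1,\dots,y^r$. Among the convex sets $\Pi(x^i)$ with exposed index, any three or fewer thus have a common point. Helly's theorem in the plane gives property 2. □

**Theorem 4.** *Fix any uncertain arcs and positive integer budgets. Whatever certain arcs are present, a deterministic black-box algorithm can solve (1) for every $\Omega$ with $\kappa$ calls. For a suitable finite set of certain arcs, every deterministic black-box algorithm that solves (1) for every $\Omega$ makes at least $\kappa$ calls on some $\Omega$.*

*Proof.* The upper bound is the enumeration of a smallest complete set.

For the lower bound, apply Lemma 8 to all subsets of $E$. A suitable $\delta$ exists, since the finitely many minima in (9) are attained and positive. Suppose an algorithm makes fewer than $\kappa$ calls on $\Omega_0$. For each call that exposes some $y^i$, choose a common point as in property 2.

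These points do not form a complete set, so they miss some $\Pi(x^i)$. No call exposes the corresponding $y^i$. All answers are therefore also valid for $\Omega_0\cup\{y^i\}$, and with these answers the algorithm returns the same set on both instances. But the unique optimum of the second instance is $y^i$, which is infeasible in the first. □

Combining the three constructions determines the worst case.

**Theorem 5.** *Let $2\le\Gamma_u\le\Gamma_v\le m$ and $0<\rho\le1$. Let $Q^*$ be the least $Q$ such that some randomized black-box algorithm, making at most $Q$ calls, solves (1) with probability at least $\rho$ on every instance with $m$ uncertain arcs, these budgets and arbitrary $\Omega$. Then*

$$Q^*=\rho\,\frac{(m-\Gamma_v)^2}{3}+O(m),$$

*with an absolute constant in the error term. For $\rho=1$, the upper bound is achieved deterministically. The lower bound needs only $O(\log^2m)$ certain arcs.*

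*Proof.* For the upper bound, take $\Theta$ from Theorem 1 and enumerate a uniformly random subset of size $\lceil\rho|\Theta|\rceil$. With probability at least $\rho$, it contains a dual optimum of a fixed robust optimal solution.

The lower bound is trivial for $M<8$. Otherwise, apply Lemma 8 to the $N$ sets $x^{ij}$ of Section 4. By Lemma 5 we may take $\delta=\frac12$. Since $N\le m^2$ and $F(E)=O(m^3)$, this adds $O(\log^2m)$ certain arcs. The sets $\Pi(x^{ij})$ are pairwise disjoint, so every query exposes at most one hidden solution. Lemma 6 gives $Q^*\ge\rho N-1$. □

## 6 Comparison with the Existing Approaches

Table 2 evaluates the bounds at the size of the Albany network of [8].

**Table 2:** Numbers of dual pairs for $m=150$, $\Gamma_u=4$ and $\Gamma_v=8$.

| Bound | Number of pairs |
|---|---|
| Sufficient, by [8, Theorem 4] | 22,951 |
| Sufficient for all coefficients, by Theorem 1 | 6,986 |
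| Necessary for some coefficients, by Theorem 2 | 6,210 |

These figures are values of the formulas, not experimental results. The pruning test of [8, Section 3.2] can be applied to our candidate set as well. It may save many calls on particular instances, but Theorem 3 limits its effect in the worst case.

If no arc has both factors uncertain, then every $g_e$ is zero and $L$ separates into a function of $\theta_u$ and a function of $\theta_v$. The product of two candidate sets from [9] is then complete, and has at most $m^2/4+O(m)$ elements. The rise from $1/4$ to $1/3$ is thus caused by arcs on which both factors are uncertain.

When $\Gamma_u=1$, Theorems 1 and 4 still apply, and the worst case remains quadratic in $M$. To see this, let $n'=\lfloor M/4\rfloor$ and take arcs whose triples $(a,b,g)$ are

$$(i,0,0),\qquad(0,j,0),\qquad(0,0,l+\tfrac12),\qquad\text{for }1\le i,j\le n',\ \ 2\le l\le2n'.$$

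These are realized like the padding arcs of Section 4. Add $\Gamma_v-1$ padding arcs with triple $(0,n'+1,0)$, and unused arcs up to a total of $m$. Consider the set formed by the padding arcs and the three arcs indexed by $i$, $j$ and $l=i+j$. For $\theta_v<n'+1$, its dual objective is the last line of (7) with $(\xi,\eta)=\theta$. This gives disjoint triangles, and hence $\kappa\ge\lfloor M/4\rfloor^2$.

## 7 Conclusions

With two multiplicative factors and integer budgets of at least two, the black-box complexity of robust 0–1 optimization is $(m-\max\{\Gamma_u,\Gamma_v\})^2/3+O(m)$. The upper bound covers a grid of loads by triangles. The lower bound uses coefficients for which almost as many solutions have pairwise disjoint sets of dual optima. The same leading term governs adaptive dual enumeration for shortest paths.

We have not determined the leading constant when one budget equals one. Theorem 4 also raises the question of whether a smallest complete set can be found efficiently for given coefficients.
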